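# Deterministic Methods with a Euclidean Linear Oracle Cannot Match Riemannian Frank-Wolfe in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study smooth geodesically convex minimization over sets of positive definite matrices that are convex both along geodesics and along straight lines. Weber and Sra proved an $O(1/k)$ rate for Riemannian Frank-Wolfe and offered Euclidean Frank-Wolfe as an alternative with a weaker guarantee. We show that some loss is unavoidable. In dimension $O(k)$, every deterministic method making $k$ Euclidean linear minimizations has worst-case error $\Omega(k^{-3/5})$. This holds even for a known objective that Riemannian Frank-Wolfe minimizes in one step.

We also give a method with dimension-free error $O(k^{-1/2}\log^{3/2}k)$, and show that Euclidean Frank-Wolfe with steps $2/(k+2)$ has worst-case error $\Theta(1/\log k)$. These three results concern sets inside a fixed Riemannian ball and objectives whose gradient and Hessian are bounded in operator norm. Matrix intervals are easier: there, Euclidean Frank-Wolfe with line search converges at rate $O(1/k)$.

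## 1 Introduction

This paper concerns the problem
$$\min_{X\in\mathcal X}\ \phi(X),\qquad \mathcal X\subset\mathbb P_d, \tag{1.1}$$
where $\mathbb P_d$ is the manifold of Hermitian positive definite (HPD) matrices and $\phi$ is geodesically convex (g-convex). The set $\mathcal X$ is compact and *doubly convex*, meaning both convex and g-convex. Examples include the intervals $\{L\preceq X\preceq U\}$ and their intersections with upper bounds on the trace or lower bounds on the determinant.

A projection-free method can access such a set through either of two oracles:
$$\text{Riemannian: }\ \operatorname*{argmin}_{Z\in\mathcal X}\ \langle V,\operatorname{Exp}_X^{-1}Z\rangle_X,\qquad\quad \text{Euclidean: }\ \operatorname*{argmin}_{Z\in\mathcal X}\ \operatorname{tr}(CZ).$$
Weber and Sra [1] showed that Riemannian Frank-Wolfe (RFW), which uses the first, has error $O(1/k)$. That oracle is a nonconvex program in general, whereas the second is convex. They therefore also considered Euclidean Frank-Wolfe (EFW). Its guarantee, taken from [2], is an $O(k^{-1/2})$ bound on the Frank-Wolfe gap, and g-convexity makes its stationary points globally optimal.

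We ask whether a better analysis, or a better algorithm, can obtain the Riemannian rate from the Euclidean oracle.

**Summary of results.** The first three results hold under Assumption 1, which bounds the radius of $\mathcal X$ and the first two derivatives of $\phi$. Under this assumption RFW has a dimension-free $O(1/k)$ rate.

- Every deterministic method with $k$ Euclidean oracle calls has worst-case error $\Omega(k^{-3/5})$ in dimension $O(k)$ (Theorem 3.1). The method may know $\phi$, make arbitrary queries, and output any feasible point.
- A deterministic method attains error $O(k^{-1/2}\log^{3/2}k)$ (Theorem 4.2). For comparison, the gap bound in [1] yields error $O(k^{-1/4})$, and a direct analysis of line search yields $O(k^{-1/3})$ (Remark 5.2).
- EFW with steps $2/(k+2)$ has worst-case error $\Theta(1/\log k)$, attained on $2\times2$ matrices (Theorem 5.1).
- On an HPD interval, EFW with exact line search has error $O(1/k)$, with a constant that depends on the interval (Theorem 5.3). This covers the geometric matrix mean.

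The optimal exponent for deterministic methods thus lies in $[1/2,3/5]$. We do not determine it exactly.

**Related work.** For smooth convex objectives, the optimal rate with a linear oracle in high dimension is $\Theta(1/k)$ [3, 4]. Recent lower bounds treat strongly convex sets [5, 6]. Lower bounds for g-convex optimization such as [7] count gradient queries and exploit negative curvature. Our hard sets consist of diagonal matrices, which form a flat submanifold. The difficulty comes from the mismatch between the two notions of convexity.

The closest positive results show that Euclidean methods with stronger subroutines do exploit g-convexity. Weber and Sra [8] obtain $O(1/k)$ for the convex-concave procedure. Fatkhullin, He and Hu [9] obtain this rate, up to logarithms, for projected gradient descent with exact gradients on smooth problems that become convex after a change of variables. Our instances are of that kind, so Theorem 3.1 excludes a deterministic linear-oracle counterpart of these results. We know of no earlier lower bound for (1.1) above order $1/k$.

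We use the resisting-oracle technique of Nemirovski and Yudin [10], with their device of taking a maximum over hidden orthogonal directions. The new ingredient is a doubly convex constraint that conceals each direction for many calls. Our algorithm combines inner Frank-Wolfe loops [11], an extragradient correction of proximal steps [12], and a dual form of recursive regularization [13].

## 2 Background

### 2.1 Geometry of HPD matrices

We write $\langle A,B\rangle=\operatorname{tr}(AB)$ for Hermitian $A,B$. The norm $\|\cdot\|$ is Frobenius for matrices and Euclidean for vectors. The Riemannian metric is $\langle A,B\rangle_X=\operatorname{tr}(X^{-1}AX^{-1}B)$. With $W=\log(X^{-1/2}YX^{-1/2})$, the geodesic from $X$ to $Y$, its initial velocity and its length are
$$\gamma(t)=X^{1/2}e^{tW}X^{1/2},\qquad \operatorname{Exp}_X^{-1}Y=X^{1/2}WX^{1/2},\qquad \delta(X,Y)=\|W\|.$$

The space $\mathbb P_d$ is a Hadamard manifold with sectional curvature at least $-1$. Hence, for $c=\delta(Z,X)$ and every tangent vector $V$ at $Z$,
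$$\|V\|_Z^2\ \le\ \delta^2(\operatorname{Exp}_ZV,X)-c^2+2\langle V,\operatorname{Exp}_Z^{-1}X\rangle_Z\ \le\ \frac{c}{\tanh c}\,\|V\|_Z^2. \tag{2.1}$$
The left inequality is the law of cosines in nonpositive curvature. The right one is due to Zhang and Sra [14].

### 2.2 Problem class and oracle model

**Assumption 1.** The set $\mathcal X$ is nonempty, compact, doubly convex, and contained in $\{X:\delta(X,I)\le1/4\}$. The function $\phi$ is g-convex on $\mathcal X$ and $C^2$ near it. Its Euclidean derivatives satisfy, for $X\in\mathcal X$ and Hermitian $V$,
$$\|\nabla\phi(X)\|_{\rm op}\le\beta,\qquad |\nabla^2\phi(X)[V,V]|\le\beta\|V\|^2 .$$

Using the operator norm lets objectives such as $\log\det X$ satisfy the assumption with $\beta$ independent of $d$. Every $X\in\mathcal X$ has $\|X-I\|\le e^{1/4}-1$, so the squared Frobenius diameter of $\mathcal X$ is at most $1/3$.

A geodesic $\gamma:[0,1]\to\mathcal X$ has length at most $1/2$. It therefore satisfies $\|\gamma'\|^2\le e^{1/2}/4$, while $\gamma''=\gamma'\gamma^{-1}\gamma'\succeq0$ has trace at most $e^{1/4}/4$. Thus $(\phi\circ\gamma)''\le\beta$, and the curvature constant $M_\phi$ of RFW is at most $\beta$. With an exact Riemannian oracle, RFW has error at most $2M_\phi/(k+2)\le2\beta/(k+2)$ [1].

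A *Euclidean oracle method* is a deterministic algorithm that knows $d$, $\beta$ and $\phi$, and learns about $\mathcal X$ only by submitting Hermitian matrices $C$. Each call returns an exact minimizer of $\langle C,\cdot\rangle$ over $\mathcal X$, with ties broken arbitrarily. All other computation, including Riemannian operations, is free. The output must lie in $\mathcal X$.

Let $X^*$ solve (1.1), and put
$$\Delta(X)=\phi(X)-\phi(X^*),\qquad \operatorname{gap}(S,X)=\max_{Z\in\mathcal X}\langle S,Z-X\rangle .$$
The Frank-Wolfe gap of a function $f$ at $X$ is $\operatorname{gap}(-\nabla f(X),X)$.

**Lemma 2.1.** Under Assumption 1, for $X,Y\in\mathcal X$, Hermitian $S$ and $t\in(0,1]$,
$$\langle S,\operatorname{Exp}_X^{-1}Y\rangle\le \operatorname{gap}(S,X)/t+t\|S\|_{\rm op}/3 .$$
In particular, $\operatorname{gap}(-\nabla\phi(X),X)\ge t\Delta(X)-\beta t^2/3$.

*Proof.* Write $\gamma(t)=X+t\operatorname{Exp}_X^{-1}Y+R$, where $R=X^{1/2}(e^{tW}-I-tW)X^{1/2}\succeq0$. Since $\|W\|\le1/2$, we have $\operatorname{tr}R\le e^{3/4}t^2/8\le t^2/3$. The first claim follows because $\gamma(t)\in\mathcal X$. For the second, take $Y=X^*$ and use g-convexity. ∎

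## 3 A lower bound for the Euclidean oracle

Let $d=2n+1$, and let $X_{[1]}$ be the leading principal block of $X$ of order $n+1$. Our objective is a multiple of
$$\phi_0(X)=2\log\det X_{[1]}-\log\det X .$$
It is g-convex on $\mathbb P_d$, because the log-determinant of a principal block is g-convex and $\log\det$ is affine along geodesics [15]. On the ball in Assumption 1, both $X^{-1}$ and $X_{[1]}^{-1}$ have operator norm at most $e^{1/4}$. Hence $\phi_0$ satisfies the derivative bounds with constant $5$.

**Theorem 3.1 (Lower bound).** Let $k\ge1$, $n\ge96k$ and $\phi=\beta\phi_0/5$. For every Euclidean oracle method making at most $k$ calls, there are a set $\mathcal X\ni I$ of diagonal matrices satisfying Assumption 1, and valid oracle answers, for which the output $\hat X$ satisfies
$$\Delta(\hat X)\ \ge\ 2^{-19}\beta\,k^{-3/5}.$$
On the same instance, RFW started at $I$ reaches a minimizer in one step.

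### 3.1 Constructing doubly convex sets

For $a\in\mathbb R$ and $p,w\in\mathbb R^n$, let
$$X(a,p,w)=\operatorname{diag}(e^a,\ e^{p_1},\dots,e^{p_n},\ 1+w_1,\dots,1+w_n).$$
With $\mathbf 1$ the all-ones vector, the objective becomes
$$\phi_0=a+\langle\mathbf 1,p\rangle-\sum_i\log(1+w_i). \tag{3.1}$$

Let $\mathcal D$ consist of the matrices $X(a,p,w)$ with $|a|,\|p\|,\|w\|\le1/8$. This set is convex because $\log^2x$ is convex on $(0,e]$. It is g-convex because $(e^u-1)^2$ is convex where $e^u\ge1/2$. On $\mathcal D$ we have $\delta^2(X,I)\le2/64+1/49<1/16$.

**Lemma 3.2.** Let $h(p,w)$ be $C^2$. Suppose that on $\mathcal D$ all its first partial derivatives lie in $[-1/2,1/2]$, and that in every direction $(p',w')$,
$$\nabla^2h[(p',w'),(p',w')]\ge-\tfrac14\min\{\|p'\|^2,\|w'\|^2\}.$$
Then $F=-a-\langle\mathbf 1,p\rangle+\langle\mathbf 1,w\rangle+h(p,w)$ is both convex and g-convex as a function of $X\in\mathcal D$.

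*Proof.* Along a line segment of matrices, $a''=-a'^2$, $p_i''=-p_i'^2$ and $w''=0$. Therefore
$$F''\ge\sum_i(1-\partial_{p_i}h)\,p_i'^2-\tfrac14\|p'\|^2\ge0 .$$
Along a geodesic, $a''=0$, $p''=0$ and $w_i''=w_i'^2/(1+w_i)\ge\frac89w_i'^2$. Therefore
$$F''\ge\tfrac89\sum_i(1+\partial_{w_i}h)\,w_i'^2-\tfrac14\|w'\|^2\ge0. \qquad ∎$$

### 3.2 The hard family

Fix an integer $q\ge1$ and set
$$m=q^3,\qquad N=8q^2,\qquad T=Nm=8q^5,\qquad \alpha=\frac{\sqrt N}{32m}.$$
Split $\{1,\dots,T\}$ into consecutive blocks $B_1,\dots,B_N$ of size $m$.

An *admissible family* consists of two lists $u_1,\dots,u_T$ and $v_1,\dots,v_N$ in $\mathbf 1^\perp\subset\mathbb R^n$. Within each list the vectors are pairwise orthogonal, and each has norm $0$ or $1$. Let $P_j$ project orthogonally onto the complement of $\operatorname{span}\{u_s:s\in B_j\cup\dots\cup B_N\}$. Define
$$t_j(p)=\langle v_j,p\rangle,\qquad \nu_j(w)=\sum_{s\in B_j}|\langle u_s,w\rangle|+\|P_jw\|,$$
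$$g_j(p,w)=4m\alpha^2t_j^2+\alpha\Big(\nu_j|t_j|-\frac{t_j}{32}\Big)+2\alpha^2\nu_j^2-\frac{\alpha^2}4\sum_{s\le jm}\langle u_s,w\rangle. \tag{3.2}$$
The set associated with the family is
$$\mathcal X=\Big\{X(a,p,w)\in\mathcal D:\ a+\langle\mathbf 1,p\rangle-\langle\mathbf 1,w\rangle\ \ge\ \max_{j\le N}g_j(p,w)\Big\}. \tag{3.3}$$

The second term of (3.2) is what conceals $v_j$. At $w=0$, moving $p$ along $v_j$ lowers $g_j$. When $\nu_j\ge1/32$, however, $t_j=0$ minimizes $g_j$, so the oracle has no reason to reveal $v_j$. The last term rewards weight on the vectors $u_s$. As long as block $B_j$ has an unused vector, the oracle can use it to keep $\nu_j$ large. Each of the $N$ directions then costs $m$ calls.

**Lemma 3.3.** For every admissible family, $\mathcal X$ is compact, doubly convex, and contains $I$.

*Proof.* Compactness is clear, and $g_j(0,0)=0$ gives $I\in\mathcal X$.

We have $\nu_j(w)=\max_{\xi\in\Xi_j}\langle\xi,w\rangle$, where
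$$\Xi_j=\Big\{\sum_{s\in B_j}\pm u_s+P_jz:\ \|z\|\le1\Big\}.$$
This set is symmetric, and its elements satisfy $\|\xi\|^2\le m+1\le2m$. Write $t=t_j(p)$ and $x=\langle\xi,w\rangle$. By symmetry, $g_j$ is the maximum over $\xi\in\Xi_j$ of the quadratics
$$h=4m\alpha^2t^2+\alpha t\Big(x-\frac1{32}\Big)+2\alpha^2x^2-\frac{\alpha^2}4\sum_{s\le jm}\langle u_s,w\rangle .$$
It suffices to check the hypotheses of Lemma 3.2 for each $h$.

Put $\mu=\alpha\sqrt m$, so that $\mu^2=1/(128q)$. On $\mathcal D$ we have $|t|\le1/8$ and $|x|\le\sqrt{2m}/8$. Using $N\le8m$,
$$\|\nabla_ph\|\le\mu^2+\mu/4<\tfrac12,\qquad \|\nabla_wh\|\le\mu/5+2\mu^2<\tfrac12 .$$

The Hessian form of $h$ is $8m\alpha^2t'^2+2\alpha t'x'+4\alpha^2x'^2$. Its last two terms sum to at least $-t'^2/4\ge-\|p'\|^2/4$. Its first two sum to at least $-x'^2/(8m)\ge-\|w'\|^2/4$. In each case the remaining term is nonnegative. ∎

For $r\in B_j$, the *truncation at $r$* of a family replaces $u_s$ by zero for $s>r$, and $v_l$ by zero for $l\ge j$. Denote its set by $\mathcal X_r$ and its functions by $\bar\nu_l,\bar g_l$.

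**Lemma 3.4.** Let $r\in B_j$ with $u_r\ne0$, and let $X(a,p,w)\in\mathcal X$. Suppose that $t_j(p)=0$ or $\nu_j(w)\ge1/32$. Then there is $\tilde w$ such that
$$\tilde w-w\in\operatorname{span}\{u_s:s\ge r\},\qquad X(a,p,\tilde w)\in\mathcal X_r,\qquad \bar\nu_j(\tilde w)\ge1/16 .$$

*Proof.* Obtain $w^\circ$ from $w$ by deleting its components along all $u_s$ with $s\ge r$. Put
$$\nu^\circ=\nu_j(w^\circ)=\bar\nu_j(w^\circ),\qquad y=\max\{0,\tfrac1{16}-\nu^\circ\},\qquad \tilde w=w^\circ+yu_r .$$
The first claim is immediate, and the third follows from $\bar\nu_j(\tilde w)=\nu^\circ+y$.

The truncation has no nonzero $u_s$ beyond block $B_j$, so the triangle inequality gives $\bar\nu_j\ge\|\cdot\|$. If $y>0$, then $\|\tilde w\|\le\bar\nu_j(\tilde w)=1/16$. If $y=0$, then $\|\tilde w\|\le\|w\|$. Thus $X(a,p,\tilde w)\in\mathcal D$.

Since $\langle\mathbf 1,\tilde w\rangle=\langle\mathbf 1,w\rangle$, it remains to prove $\max_l\bar g_l(p,\tilde w)\le\max_lg_l(p,w)$. There are three cases.

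*Case $l<j$.* The function $g_l$ does not depend on the components along $u_s$ for $s\ge r$. Also, $\tilde w$ is orthogonal to every $u_s$ removed by truncation. Hence $\bar g_l(p,\tilde w)=g_l(p,\tilde w)=g_l(p,w)$.

*Case $l=j$.* Put $z=\sum_{s\in B_j,\,s\ge r}|\langle u_s,w\rangle|$, so that $\nu_j(w)=\nu^\circ+z$. By hypothesis, the first two terms of (3.2) are nonnegative. Therefore
$$g_j(p,w)\ge2\alpha^2(\nu^\circ+z)^2-\frac{\alpha^2}4z-\frac{\alpha^2}4\sum_{s<r}\langle u_s,w\rangle .$$
Over $z\ge0$, the right side is smallest at $z=y$, where it equals $\bar g_j(p,\tilde w)$.

*Case $l>j$.* In the truncation, $v_l=v_j=0$ and $\bar\nu_l=\|\cdot\|\le\bar\nu_j$. The last terms of $\bar g_l$ and $\bar g_j$ coincide. Hence $\bar g_l\le\bar g_j$. ∎

### 3.3 The resisting oracle

*Proof (Theorem 3.1).* Let $q$ be the least positive integer with $8q^5\ge k$. Then $q^5\le4k$ and $n\ge3T$. By adding unused calls, we may assume that the method makes exactly $T$ of them.

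*Choosing the answers.* Suppose call $r\in B_j$ has query $C_r$, and let $c^r\in\mathbb R^n$ be its last $n$ diagonal entries. Write the earlier answers as $Z_s=X(a^s,p^s,w^s)$. Choose a unit vector $u_r$ orthogonal to
$$\mathbf 1,\qquad c^1,\dots,c^r,\qquad u_1,\dots,u_{r-1},\qquad w^1,\dots,w^{r-1}.$$
These are fewer than $3T$ conditions.

The vectors $v_1,\dots,v_{j-1}$ have been fixed by the rule below, so $\mathcal X_r$ is now determined. Take a minimizer of $\langle C_r,\cdot\rangle$ over $\mathcal X_r$, and apply Lemma 3.4 to the truncated family itself, in which $t_j=0$. Since $u_r\perp c^r$, the result is again a minimizer. Call it $Z_r$ and return it. It satisfies $\bar\nu_j(w^r)\ge1/16$.

After the last call of block $B_j$, choose a unit vector $v_j$ orthogonal to $\mathbf 1$, to $v_1,\dots,v_{j-1}$, and to $p^1,\dots,p^{jm}$. For $j=N$, first wait for the output. If it has the form $\hat X=X(\hat a,\hat p,\hat w)$, also require $v_N\perp\hat p$. There are at most $N+T+1<3T$ conditions.

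Let $\mathcal X$ be the set of the completed family. By Lemma 3.3, it satisfies Assumption 1.

*The answers are valid for $\mathcal X$.* Fix $r\in B_j$. We have $u_s\perp w^r$ for $s>r$, and $v_l\perp p^r$ for $l\ge j$. So all $\nu_l$ and $g_l$ agree at $Z_r$ with their truncations. It follows that $Z_r\in\mathcal X$ and $\nu_j(w^r)\ge1/16$.

Every $X\in\mathcal X$ close enough to $Z_r$ has $\nu_j\ge1/32$. Lemma 3.4 maps it to some $\tilde X\in\mathcal X_r$. Since $u_s\perp c^r$ for all $s\ge r$,
$$\langle C_r,X\rangle=\langle C_r,\tilde X\rangle\ge\langle C_r,Z_r\rangle .$$
Thus $Z_r$ is a local minimizer of a linear function over the convex set $\mathcal X$, and hence a global one.

*The optimal value.* Take $w=0$ and $p=\frac1{8\sqrt N}\sum_jv_j$. Then $\alpha t_j=1/(256m)$, so $g_j=-2^{-14}/m$ for every $j$. With $a=-2^{-14}/m$ this point is feasible, and
$$\min_{\mathcal X}\phi_0\le-2^{-14}q^{-3}.$$

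*The value of the output.* The output is feasible, so it has the form $X(\hat a,\hat p,\hat w)$, and $t_N(\hat p)=0$. We use (3.1), (3.3), and the bound $x-\log(1+x)\ge x^2/4$ for $|x|\le1/8$. They give
$$\phi_0(\hat X)\ \ge\ g_N(\hat p,\hat w)+\frac{\|\hat w\|^2}4\ \ge\ -\frac{\alpha^2\sqrt T}4\|\hat w\|+\frac{\|\hat w\|^2}4\ \ge\ -\frac{\alpha^4T}{16}=-2^{-15}q^{-3}.$$
Consequently
$$\Delta(\hat X)\ge\frac\beta5\,2^{-15}(4k)^{-3/5}\ge2^{-19}\beta k^{-3/5}.$$

Finally, every diagonal $Z$ satisfies $\phi(Z)=\langle\nabla\phi(I),\log Z\rangle$. The Riemannian oracle at $I$ therefore returns a minimizer of $\phi$, and the first step of RFW has size one. ∎

## 4 A faster method for the Euclidean oracle

By Lemma 2.1, a Euclidean gap of order $\varepsilon^2$ certifies error $\varepsilon$. The standard bound for reaching such a gap in a convex subproblem is $O(\varepsilon^{-2})$ calls. We show that $O(\varepsilon^{-1}\log^3(2/\varepsilon))$ calls suffice if the gradient may be perturbed by $\sqrt\varepsilon$. An extragradient step then compensates for the perturbation.

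### 4.1 Refining a normal direction

We use the following result of Jaggi [3, Theorem 2]. Let $f$ be convex with $M$-Lipschitz gradient on a compact convex set of diameter at most one. Among the first $K\ge2$ Frank-Wolfe iterates with the standard steps, one has gap at most $27M/(4(K+2))$. Each gap is available from the oracle call at that iterate.

**Lemma 4.1.** Let $\mathcal X$ satisfy Assumption 1, and let $\Phi$ be convex on $\mathcal X$ with $M$-Lipschitz gradient. For $\eta\in(0,1]$ and an integer $J\ge1$, $O((M+J)\eta^{-2})$ calls suffice to find $Z\in\mathcal X$ and a Hermitian $S$ with
$$\operatorname{gap}(S,Z)\le2^{-J}\eta^2,\qquad \|\nabla\Phi(Z)+S\|\le2(MJ+1)\eta .$$

*Proof.* Run Frank-Wolfe on $\Phi$ to find $Z_0$ with gap at most $\eta^2$, and set $S_0=-\nabla\Phi(Z_0)$. For $i=1,\dots,J$, run it on
$$f_i(X)=2^{-i-1}\|X-Z_{i-1}\|^2-\langle S_{i-1},X\rangle$$
to find $Z_i$ with gap at most $2^{-i}\eta^2$. The gradient of $f_i$ is $2^{-i}$-Lipschitz, so this takes $O(\eta^{-2})$ calls.

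Set $S_i=-\nabla f_i(Z_i)=S_{i-1}-2^{-i}(Z_i-Z_{i-1})$. Then $\operatorname{gap}(S_i,Z_i)\le2^{-i}\eta^2$, and
$$2^{-i}\|Z_i-Z_{i-1}\|^2=\langle S_{i-1},Z_i-Z_{i-1}\rangle+\langle S_i,Z_{i-1}-Z_i\rangle\le3\cdot2^{-i}\eta^2 .$$
Hence $\|Z_J-Z_0\|\le2J\eta$ and $\|S_J-S_0\|\le2\eta$. Return $(Z_J,S_J)$. ∎

### 4.2 Convergence analysis

Rescale so that $\beta=1$, and put $\psi_Y=\frac12\delta^2(\cdot,Y)$.

> **Algorithm 1** Proximal extragradient method with a Euclidean oracle
>
> 1. Set $M=1100$, $J=\lceil2\log_2(76/\varepsilon)\rceil$, $\eta=\sqrt\varepsilon/(2MJ+2)$ and $Y=I$.
> 2. Repeat $\lceil4/\varepsilon\rceil$ times, stopping early if $\delta(Y,I)>1/2$:
>    - Apply Lemma 4.1 to $\Phi=\phi+50\psi_Y$, obtaining $(Z,S)$.
>    - Set $E=\nabla\Phi(Z)+S$ and $Y\leftarrow\operatorname{Exp}_Z(-ZEZ/50)$.
> 3. Return the computed $Z$ with the smallest value of $\phi$.

**Theorem 4.2 (Upper bound).** Under Assumption 1, for $\varepsilon\in(0,1]$, Algorithm 1 returns $Z\in\mathcal X$ with $\Delta(Z)\le\beta\varepsilon$ after $O(\varepsilon^{-2}\log^3(2/\varepsilon))$ Euclidean oracle calls. The implied constant is absolute.

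*Proof.* We first check that Lemma 4.1 applies whenever $\delta(Y,I)\le1/2$. We have $\psi_Y(X)=\operatorname{tr}f(Y^{-1/2}XY^{-1/2})$ with $f=\frac12\log^2$. For $X\in\mathcal X$, the argument has spectrum in $[e^{-3/4},e^{3/4}]$. On this interval,
$$\tfrac14e^{-3/2}\le f''(x)=\frac{1-\log x}{x^2}\le\tfrac74e^{3/2}.$$
The eigenvalues of the Hessian of $\operatorname{tr}f$ are divided differences of $f'$, so they obey the same bounds. Congruence by $Y^{-1/2}$ changes squared norms by a factor in $[e^{-1},e]$. Thus the eigenvalues of $\nabla^2\psi_Y$ lie in $[1/50,\,21.4]$. It follows that $\Phi$ is convex with $M$-Lipschitz gradient. The bound on the number of calls now follows from Lemma 4.1.

Consider one round. Let $Y^+$ be the updated point and $V=\operatorname{Exp}_Z^{-1}X^*$. We have $\|E\|^2\le\varepsilon$ and $\|\nabla\psi_Y(Z)\|\le\frac34e^{1/4}<1$, so $\|S\|_{\rm op}\le52$. The three parts of $\langle E,V\rangle$ satisfy
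$$\langle\nabla\phi(Z),V\rangle\le-\Delta(Z),$$
$$\langle\nabla\psi_Y(Z),V\rangle=-\langle\operatorname{Exp}_Z^{-1}Y,V\rangle_Z\le\tfrac12\big(\delta^2(Y,X^*)-\delta^2(Z,X^*)\big),$$
$$\langle S,V\rangle\le19\cdot2^{-J/2}\le\varepsilon/4 .$$
These use, in order, g-convexity, the left side of (2.1), and Lemma 2.1 with $t=2^{-J/2}$.

Now apply the right side of (2.1), with $c\le1/2$ and $\|ZEZ\|_Z\le e^{1/4}\|E\|$:
$$\begin{aligned}\delta^2(Y^+,X^*)&\le\delta^2(Z,X^*)+\tfrac1{25}\langle E,V\rangle+\tfrac4{50^2}\varepsilon\\&\le\delta^2(Y,X^*)-\tfrac1{25}\big(\Delta(Z)-\varepsilon/2\big).\end{aligned}$$

As long as every computed $Z$ has $\Delta(Z)>\varepsilon$, the quantity $\delta^2(Y,X^*)$ falls by at least $\varepsilon/50$ per round. It starts at no more than $1/16$, so the early stop is not triggered during these rounds. There can be at most $50/(16\varepsilon)<4/\varepsilon$ of them. Hence some computed $Z$ has $\Delta(Z)\le\varepsilon$. ∎

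## 5 Euclidean Frank-Wolfe

EFW queries the oracle at $\nabla\phi(X_k)$, receives $Z_k$, and sets $X_{k+1}=X_k+s_k(Z_k-X_k)$. Write $\Delta_k=\Delta(X_k)$.

### 5.1 The standard step size

The rule $s_k=2/(k+2)$, which gives RFW its $O(1/k)$ rate, can make EFW exponentially slower.

**Theorem 5.1.** Under Assumption 1, EFW with $s_k=2/(k+2)$ satisfies $\Delta_k\le2\beta/\log(k+2)$ for all $k\ge1$. For each $k\ge1$, some instance in $\mathbb P_2$ satisfying Assumption 1 has $\Delta_k\ge\beta/(450\log(k+2))$.

*Proof.* *Upper bound.* Take $\beta=1$. Smoothness, the diameter bound and Lemma 2.1 give, for every $t\in(0,1]$,
$$\Delta_{k+1}\le(1-s_kt)\Delta_k+s_kt^2/3+s_k^2/6. \tag{5.1}$$
With $t=s_0=1$ we get $\Delta_1\le1/2$.

Suppose $\Delta_k\le2/\lambda$, where $\lambda=\log(k+2)>1$. Take $t=1/\lambda$. Since $s_k\lambda^2\le2$,
$$\Delta_{k+1}\le\frac2\lambda-\frac{s_k}{\lambda^2}\le\frac2{\log(k+3)} .$$
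The last step uses convexity of $1/\log x$ on $x>1$.

*Lower bound.* Put $\sigma=1+\sum_{i<k}s_i$, $\varepsilon=1/(12\sigma+1)$ and $b=(1+\varepsilon)/(1-\varepsilon)=1+1/(6\sigma)$. Start from $X_0=I$ on the instance
$$\mathcal X=\{\operatorname{diag}(x_1,x_2):x_1x_2\ge1,\ |\log x_1|,|\log x_2|\le\tfrac16\},$$
$$\phi(X)=(1-\varepsilon)\log X_{11}+(1+\varepsilon)\log X_{22}.$$
Assumption 1 holds with $\beta=2$. Let $r_i$ be the value of $\log(x_1/x_2)$ at $X_i$. We show by induction that $0\le r_i\le(b-1)\sum_{l<i}s_l$ for $i\le k$.

At $X_i=\operatorname{diag}(x_1,x_2)$, minimize the linearized objective over all positive $z$ with $z_1z_2\ge1$. The unique solution has $z_1z_2=1$, $z_2=\zeta x_2$ and $z_1=b\zeta x_1$, where $\zeta=(bx_1x_2)^{-1/2}\le1$. Since $\log(z_1/z_2)=r_i+\log b\in[0,1/6]$, this point lies in $\mathcal X$ and is the oracle's answer. Therefore
$$r_{i+1}-r_i=\log\Big(1+\frac{(b-1)s_i\zeta}{1-s_i+s_i\zeta}\Big)\in[0,(b-1)s_i],$$
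which completes the induction.

It follows that $\phi(X_k)\ge-\varepsilon r_k\ge-\varepsilon/6$. The feasible point $\operatorname{diag}(e^{1/6},e^{-1/6})$ has value $-\varepsilon/3$. Since $\sigma\le1+2\log(k+1)$, we obtain $\Delta_k\ge\varepsilon/6\ge1/(222\log(k+2))$. Rescaling $\phi$ gives the claim. ∎

**Remark 5.2.** Through Lemma 2.1, an $O(k^{-1/2})$ gap gives error $O(k^{-1/4})$. With exact line search, (5.1) holds with any number in $[0,1]$ in place of $s_k$. For $k\ge1$, choosing $t=\Delta_k$ and step $\Delta_k^2$ gives $\Delta_{k+1}\le\Delta_k-\Delta_k^4/2$, and hence $\Delta_k=O(k^{-1/3})$.

### 5.2 HPD intervals and the geometric mean

The loss in Lemma 2.1 arises because the tangent line to a feasible geodesic may leave $\mathcal X$ immediately. On an interval, operator monotonicity prevents this. The next result does not need Assumption 1.

**Theorem 5.3.** Let $\mathcal X=\{L\preceq X\preceq U\}$ with $0\prec L\preceq U\preceq\kappa L$, and put $\theta=1+\log\kappa$. Let $\phi$ be differentiable and g-convex on $\mathcal X$. Suppose that for all $X,Z\in\mathcal X$ and $s\in[0,1]$,
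$$\phi(X+s(Z-X))\le\phi(X)+s\langle\nabla\phi(X),Z-X\rangle+\tfrac12M_Es^2 .$$
Then EFW with exact line search satisfies
$$\Delta_k\le\frac{2\theta\max\{\Delta_0,\theta M_E\}}{k+2\theta}.$$

*Proof.* We claim that $X+\theta^{-1}\operatorname{Exp}_X^{-1}X^*\in\mathcal X$ for every $X\in\mathcal X$. The claim is invariant under congruence, so take $X=I$. Then $\kappa^{-1}I\preceq L\preceq I\preceq U$.

The inequality $\log x\ge\theta(x-1)$ holds at $x=1/\kappa$ and at $x=1$, and so between them by concavity. Operator monotonicity of the logarithm gives
$$\theta(L-I)\preceq\log L\preceq\log X^*\preceq\log U\preceq\theta(U-I),$$
which proves the claim.

By g-convexity, the Frank-Wolfe gap at $X$ is therefore at least $\Delta(X)/\theta$. Thus
$$\Delta_{k+1}\le(1-s/\theta)\Delta_k+M_Es^2/2\qquad\text{for all }s\in[0,1].$$
Let $C=2\theta\max\{\Delta_0,\theta M_E\}$ and $\ell=k+2\theta$. If $\Delta_k\le C/\ell$, the choice $s=2\theta/\ell$ gives $\Delta_{k+1}\le C(\ell-1)/\ell^2\le C/(\ell+1)$. The bound holds at $k=0$, so induction finishes the proof. ∎

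The geometric mean minimizes $\sum_iw_i\delta^2(X,A_i)$ over the interval between the harmonic and arithmetic means [1]. This objective is smooth, so $M_E$ is finite. With line search, EFW therefore computes the geometric mean at rate $O(1/k)$ in function value.

## 6 Discussion

On doubly convex sets satisfying Assumption 1, accuracy $\beta\varepsilon$ costs $O(\varepsilon^{-1})$ Riemannian oracle calls. In high dimension, the worst-case cost for deterministic methods with the Euclidean oracle lies between $\Omega(\varepsilon^{-5/3})$ and $O(\varepsilon^{-2}\log^3(2/\varepsilon))$. Closing this gap remains open, as does extending the lower bound to randomized methods.
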